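\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\maxip}{\textsf{Max-IP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\pop}{\mathrm{pop}}

\title{The Round Complexity of Planning via\\ Maximum Inner Product Search: Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

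\begin{document}
\maketitle

\begin{abstract}
Least-Squares Value Iteration can access a large action set through maximum inner product search (\maxip). It then makes its queries in $H$ adaptive rounds, one for each step of the horizon. We ask how many rounds are necessary when the feature dimension and the number of states are only polylogarithmic in $H$. Consider planners that use \maxip{} as a black box and make $\poly(H)$ queries per round, and fix any $\eta>0$. For linear MDPs with per-step constraints on expected costs, we prove that $H^{1/2-\eta}$ rounds are necessary to reach inverse-polylogarithmic accuracy. The exponent $1/2$ is optimal, since an interior point method attains it. Without constraints, we prove that $H^{1/3-\eta}$ rounds are necessary to reach constant accuracy; the exact exponent in this case remains open. We also remove the black box. For explicitly given MDPs, value $1$ can be distinguished from value at most $1/4$ in $\mathsf{NC}$, for every polylogarithmic bound on the number of states, if and only if $\mathsf{SC}\subseteq\mathsf{NC}$.
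\end{abstract}

\section{Introduction}

In reinforcement learning with a large action set, the expensive part of a Bellman backup is the maximization over actions. In a linear Markov decision process (MDP) this maximization is a maximum inner product search. Shrivastava, Song and Xu~\cite{ssx21} used this observation to put a hashing data structure inside Least-Squares Value Iteration (LSVI)~\cite{bb96,jywj20}, with the aim of making each backup sublinear in the number of actions.

Their algorithm keeps the outer loop of LSVI. The query at step $h$ is computed from the answers at step $h+1$, and they list this adaptivity among their main obstacles. It also limits what any data structure can achieve. However fast the search is, and however many queries it can serve at once, LSVI waits for it $H$ times. This leads to our first question.
\begin{center}
\emph{How many adaptive rounds of \maxip{} does planning over a horizon $H$ require?}
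\end{center}

The interesting regime is a long horizon and a small feature dimension $d$. There is good reason to hope for $\poly(d,\log H)$ rounds in this regime. Two halves of the horizon interact through only $d$ numbers. A fixed policy can be evaluated by multiplying matrices along a binary tree, and deterministic problems with few states can be solved in the same way. Moreover, the usual hard instances for parallel convex optimization need a dimension that is polynomial in the number of rounds. So we also ask:
\begin{center}
\emph{Does a small dimension make approximate value iteration parallelizable?}
\end{center}

We answer the second question negatively. With $d=\mathrm{polylog}(H)$, a planner that makes polynomially many black-box queries per round needs nearly $H^{1/3}$ rounds. If the MDP has per-step constraints on expected costs, it needs nearly $H^{1/2}$ rounds, and this exponent is tight. For MDPs that are given explicitly, approximate planning with polylogarithmically many states is as sequential as an arbitrary computation that runs in polynomial time and polylogarithmic space.

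\section{Related Work}

\paragraph{Large Action Spaces}
Hashing has been used to speed up linear bandits~\cite{yrs+22} and LSVI~\cite{ssx21}. An oracle for linear maximization over the actions is a standard abstraction of such data structures~\cite{zflm22}. These works study the cost or the number of calls, while we study their adaptivity. Per-step constraints on expected costs are a form of constrained MDP~\cite{a99}, and arise in finite-horizon versions of Whittle's relaxation for restless bandits~\cite{w88}.

\paragraph{Parallel Convex Optimization}
Polynomial lower bounds on the number of rounds go back to Nemirovski~\cite{n94}; see also~\cite{bs18,dg19,bjl+19}. They hide many directions in one space of large dimension. Applied to a single step of an MDP, they give at most $\poly(d)$ rounds. On the algorithmic side, small treewidth allows linear programs to be solved in nearly linear sequential time~\cite{dly21}. Interior point methods minimize a sum of $H$ low-dimensional convex functions in about $\sqrt H$ iterations, as noted in~\cite{djl+22}, and they give streaming algorithms with a square-root number of passes~\cite{lsz+23}. Our upper bound is an instance of this known method. Our contribution is the lower bounds.

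\paragraph{Complexity of Value Iteration}
Planning with polynomially many states is $\mathsf P$-complete~\cite{pt87}, and exact value iteration with a binary horizon is $\mathsf{EXPTIME}$-complete~\cite{bkn+19}. Those reductions rely on very small differences in value. An MDP can also be viewed as a public-coin interactive proof with a space-bounded verifier~\cite{c89}. Such proofs have constant gaps, but a logarithmic-space verifier~\cite{fl93,gkr15} corresponds to polynomially many states.

\paragraph{Tools}
We reduce from pointer chasing~\cite{nw93,y20,myz24}, a standard source of multi-pass lower bounds~\cite{go16}. Algebraic codes were used to prove hardness of \maxip{} in~\cite{arw17}. Section~\ref{sec:explicit} uses the sum-check protocol~\cite{lfkn92} in the layer-by-layer form of~\cite{gkr15}. The idea of keeping an error rate bounded by recursive redundancy comes from fault-tolerant computation~\cite{v56}.

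\section{Background}

\subsection{Linear MDPs}

\begin{definition}[Linear MDP]
There are $S$ states, $A$ actions, a horizon $H$, an initial distribution $\nu$, and features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|_2\le1$. At step $h$ the transition probabilities are $\langle\phi(s,a),\mu_h(s')\rangle$ and the reward is $\langle\phi(s,a),\theta_h\rangle\in[0,1]$. We assume $\|\theta_h\|_2\le\sqrt d$ and $\|\sum_s v(s)\mu_h(s)\|_2\le\sqrt d\,\|v\|_\infty$ for all $v$.
\end{definition}

For a randomized policy $\pi$, let $x_h^\pi=\E_\pi[\phi(s_h,a_h)]$ and $\val(\pi)=\sum_h\langle\theta_h,x^\pi_h\rangle$.

\begin{definition}[Constrained linear MDP]
In addition there are matrices $C_h\in\R^{d\times d}$ whose rows have norm at most $\sqrt d$, and budgets $b_h\in[-1,1]^d$. Let $\viol(\pi)=\sum_h\|(C_hx_h^\pi-b_h)_+\|_1$. We assume that some policy has zero violation, and let $\OPT$ be the best value of such a policy. A policy is \emph{$\epsilon$-optimal} if $\val(\pi)\ge\OPT-\epsilon$ and $\viol(\pi)\le\epsilon$.
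\end{definition}

The unconstrained case is $C_h=0$ and $b_h=0$.

\subsection{Rounds of \maxip}

The planner knows everything except $\phi$. In particular, it has no statistical problem to solve.

\begin{definition}[\maxip{} planner]
A query $(s,w)$ returns an action $a$ that maximizes $\langle\phi(s,a),w\rangle$, together with $\phi(s,a)$. Ties are broken by a fixed order. A planner of \emph{bandwidth} $Q$ makes at most $Q$ queries per round, chosen from its random bits and the answers in earlier rounds. It then outputs a policy.
\end{definition}

An exact answer is a legal answer for approximate \maxip, so our lower bounds cover approximate oracles too. They also hold in a second model.

\begin{definition}[Two-shard planner]
The actions are split between two machines. Each knows the features of its own actions and has unlimited computing power, and they share random bits. In a round of bandwidth $Q$, the first machine sends $Q$ bits and then the second sends $Q$ bits. The output policy is a function of the messages and the shared bits.
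\end{definition}

This model allows any index on each shard. It also contains algorithms that scan the list of actions with $Q$ bits of memory and output a policy at the end, with one round per pass.

\section{Our Results}

Table~\ref{tab:main} summarizes the bounds on rounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf Setting} & {\bf Statement} & {\bf Type} & {\bf Rounds}\\ \hline\hline
Unconstrained & LSVI~\cite{bb96,ssx21} & upper & $H$\\ \hline
Both & Theorem~\ref{thm:upper}, following~\cite{djl+22} & upper & $\sqrt H\cdot\poly(d,\log(H/\epsilon))$\\ \hline\hline
Constrained & Theorem~\ref{thm:con} & lower & $H^{1/2-\eta}$\\ \hline
Unconstrained & Theorem~\ref{thm:unc} & lower & $H^{1/3-\eta}$\\ \hline
\end{tabular}
\caption{Rounds of black-box \maxip{} with polynomially many queries per round. Here $\eta>0$ is any constant. In the lower bounds, $d$, $S$ and $1/\epsilon$ are at most polylogarithmic in $H$.}
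\label{tab:main}
\end{table}

\subsection{Constrained Linear MDPs}

\begin{theorem}[Main result, informal version of Theorems~\ref{thm:con} and~\ref{thm:upper}]
Fix $\eta>0$ and a polynomial bandwidth. On constrained linear MDPs with $d,S,1/\epsilon\le\mathrm{polylog}(H)$ and quasi-polynomially many actions, every \maxip{} planner and every two-shard planner needs $H^{1/2-\eta}$ rounds to find an $\epsilon$-optimal policy. For a large enough polynomial bandwidth, $\sqrt H\cdot\mathrm{polylog}(H)$ rounds of \maxip{} suffice.
\end{theorem}

The linear program of these instances has polylogarithmically many rows per step, and each column meets only two consecutive steps. So small treewidth does not remove the square root from the iteration count in these models.

\subsection{Unconstrained MDPs}

\begin{theorem}[Informal version of Theorem~\ref{thm:unc}]
Fix $\eta>0$ and a polynomial bandwidth. On unconstrained linear MDPs with $d,S\le\mathrm{polylog}(H)$, polynomially many actions and total reward at most $1$, both kinds of planner need $H^{1/3-\eta}$ rounds to find a $1/4$-optimal policy.
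\end{theorem}

In both theorems there are too many actions to read them all. The next theorem allows the planner to read the whole MDP. Recall that $\mathsf{SC}$ is the class of problems solvable in polynomial time and polylogarithmic space simultaneously, and $\mathsf{NC}$ is the class solvable by uniform circuits of polynomial size and polylogarithmic depth.

\begin{theorem}[Informal version of Theorem~\ref{thm:sc}]
Consider explicit MDPs with polylogarithmically many states. Distinguishing value $1$ from value at most $1/4$ is in $\mathsf{SC}$, and every problem in $\mathsf{SC}$ reduces to it in logarithmic space, for a suitable polylogarithm.
\end{theorem}

\section{Our Techniques}

We want an MDP whose value reveals the end of a chain $v_0,g(v_0),\dots,g^T(v_0)$, where the function $g$ is stored in the features. There are three difficulties.
\begin{itemize}
\item A pointer does not fit in the state.
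\item Small errors add up over $T$ steps.
\item Reducing the errors makes the horizon longer.
\end{itemize}

\subsection{Replace Pointers by Claims}
The state holds one symbol of a Reed--Solomon encoding of the pointer, which we call a claim. One step turns a claim about $g(v)$ into a claim about $v$. A false claim becomes true with some probability $\rho\ge1/\poly(d)$. Thus a direct chain loses its information after $\poly(d)$ steps.

\subsection{Use the Clock as a Stack}
Passing two claims through a subroutine, one after the other, reduces the error to $O(\rho^2)$. We can then run about $1/\rho$ subroutines in a row and be back at error $O(\rho)$. The difficulty is that one claim has to be remembered while the other is processed. Keeping it in the state would multiply the number of states at every level of the recursion. Instead, we lay out one copy of the subroutine \emph{in time} for each value of the saved claim. The agent waits for its copy, and afterwards the step number tells the MDP what was saved. There are about $1/\rho^2$ claims. So each level multiplies the length of the chain by about $1/\rho$ and the horizon by about $1/\rho^3$.

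\subsection{Make the Agent Commit to a Route}
With constraints we can use only about $1/\rho^2$ copies per level. We tag the pointer with its value at the start of the level. The tag determines which copies it visits in \emph{all} of the $1/\rho$ stages, and the constraints force the agent to fix the load of every copy at the start. A wrong tag shares few copies with the right tag over the entire route. Wrong mass therefore gets only a few opportunities to become right, instead of one per stage. This gives the exponent $1/2$.

\section{Future Directions}

We do not close the gap between $H^{1/3}$ and $H^{1/2}$ for unconstrained MDPs. The commitment above has no obvious analogue there, because an agent may change its plan at every state. Any algorithm with exponent below $1/2$ would have to use a property that constrained MDPs lack.

\paragraph{Roadmap.}
Section~\ref{sec:pre} gives the preliminaries. Section~\ref{sec:con} proves the lower bound with constraints. Section~\ref{sec:unc} proves the two hardness results without constraints. Section~\ref{sec:up} proves the upper bound.

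\section{Preliminaries}\label{sec:pre}

\begin{itemize}
\item Section~\ref{sec:par} fixes the parameters of the two round lower bounds.
\item Section~\ref{sec:pc} relates planners to pointer chasing.
\item Section~\ref{sec:claims} defines claims and the form of our features.
\end{itemize}

\subsection{Parameters}\label{sec:par}

Logarithms of parameters are in base $2$. Fix $\eta\in(0,1/3)$, and let $k=\lceil1/\eta\rceil$ and $C_\eta=56k^2$. Call $(H,Q)$ \emph{admissible} if $H$ exceeds a large enough constant depending on $\eta$ and
\[
(\log Q)^{C_\eta}\le H\le Q .
\]
For example, $Q=H^{c}$ is admissible for every integer $c\ge1$ and all large $H$. Let $\kappa$ be the least power of two that is at least $\log^3Q$, and set
\[
n=Q^5,\qquad B=(16\kappa)^k,\qquad \rho=\kappa/B,\qquad L=\frac1{16\rho}=B^{1-1/k}.
\]
For $\alpha\in\{2,3\}$, let $m$ be the largest integer with $2B^{\alpha m}\le H$. We have $B\le(\log Q)^{4k}$. Hence $B^{14}\le(\log Q)^{C_\eta}$, $8B\le H^{\eta/2}$ and $1\le m\le\log H\le B/16$. Moreover,
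\begin{equation}\label{eq:T}
L^m=\frac{B^m}{B^{m/k}}\ge\frac{H^{1/\alpha}}{2B\,H^{\eta/2}}\ge 2H^{1/\alpha-\eta},
\end{equation}
where the second step uses the maximality of $m$ and $B^m\le H^{1/2}$.

\subsection{Pointer Chasing}\label{sec:pc}

Let $V=\{0,1\}\times[n]$. Alice holds $f_A:[n]\to[n]$ and Bob holds $f_B:[n]\to[n]$. Define $g(0,i)=(1,f_A(i))$ and $g(1,i)=(0,f_B(i))$. Let $v_0=(0,1)$ and $v_t=g^t(v_0)$. The parity of $(j,i)\in V$ is $i\bmod2$.

\begin{theorem}[{\cite[Theorem 1.2 and Corollary 1.3]{myz24}}]\label{thm:pc}
A public-coin protocol with at most $T-1$ messages, in which Alice speaks first and which computes the parity of $v_T$ with error at most $1/3$, communicates $\Omega(n/T)$ bits.
\end{theorem}

\begin{lemma}\label{lem:sim}
Let $T\le H$. Suppose that a family of MDPs indexed by $g$ satisfies the following.
\begin{enumerate}
\item Only the features depend on $g$.
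\item Every action has an $O(\kappa)$-bit name and an owner, Alice or Bob. Its features are determined by its name and one value of $g$ known to its owner.
\item The parity of $v_T$ can be read from any $\epsilon$-optimal policy without knowing $g$.
\end{enumerate}
Then a planner of either kind with bandwidth $Q$ that finds an $\epsilon$-optimal policy with probability $2/3$ uses at least $T/2$ rounds.
\end{lemma}

\begin{proof}
Alice and Bob both simulate a \maxip{} planner. For each query, each of them sends the name of their best action and the associated value of $g$. Both can then compute the answer. So a round costs two messages of $O(\kappa Q)$ bits, and the same is true of a two-shard planner. Fewer than $T/2$ rounds would give a protocol with at most $T-1$ messages and $O(\kappa Q^2)$ bits. This contradicts Theorem~\ref{thm:pc}, since $n/T\ge Q^4$.
\end{proof}

\subsection{Claims and Features}\label{sec:claims}

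A \emph{record} is an element of $\cX=V\cup V^2\cup\dots\cup V^{m+1}$. Its first entry is its \emph{head}. Encode each record $x$ injectively by $\kappa$ bits, the first being the parity of its head. This is possible because $O(\log^2Q)$ bits suffice. Let $\F$ be the field with $B$ elements, and let $P_x$ be the polynomial over $\F$ with these bits as coefficients, so that $P_x(0)$ is the parity of the head.

A \emph{claim} is a pair $(i,b)\in\cC=\F^2$. It is \emph{true for $x$} if $P_x(i)=b$. Let $u_x\in\R^{\cC}$ be the uniform distribution on the $B$ true claims of $x$. For $y\in\R^\cC$, let $I_x(y)$ be the sum of the coordinates of $y$ at claims that are false for $x$. Two distinct records share at most $\kappa$ true claims, so
\begin{equation}\label{eq:code}
I_x(u_x)=0,\qquad 1-\rho\le I_x(u_{x'})\le1\quad\text{for }x'\ne x.
\end{equation}
Also $|I_x(y)-I_x(y')|\le\|y-y'\|_1$.

In our instances, playing $a$ in $s$ produces a random \emph{outcome} from a set of size $d$, and $\phi(s,a)$ is its probability vector. The next state, the reward in $[0,1]$ and the costs in $[-1,1]$ are known functions of the step number and the outcome. Any such model is a linear MDP with the required norm bounds.

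\section{Lower Bound for Constrained Linear MDPs}\label{sec:con}

This section uses $\alpha=2$.
\begin{itemize}
\item Section~\ref{sec:gad} builds a system of linear equations that follows $L^m$ pointers.
\item Section~\ref{sec:sound} proves that it is complete and sound.
\item Section~\ref{sec:embed} embeds it in an MDP.
\end{itemize}

\subsection{Construction}\label{sec:gad}

For a record $x=(v,\bar x)$ with head $v$, define
\[
G(x)=(g(v),\bar x),\qquad x^+=(v,x),\qquad \tg(v',x)=x,\qquad \pop(v',x)=(v',\bar x).
\]
Thus $\tg(G^t(x^+))=x$ and $\pop(G^t(x^+))=G^t(x)$ for all $t\ge0$.

A \emph{site} is a variable $p$ that ranges over nonnegative measures of total mass $|p|\le1$ on a given set of records. A \emph{gadget} is a list of sites with linear equations and two \emph{ports} $y,z\in\R^\cC$. The port $y$ is a linear function of the first site, and $z$ is a linear function of the last. For an assignment to the sites, $\res$ denotes the sum of the absolute residuals of all scalar equations.

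\begin{definition}[The gadget $\cG(\ell,j)$, for $j\ge 1$ and $\ell+j\le m+1$]
The gadget $\cG(0,j)$ has one site $p$ on $V^j$, no equations, and ports
\[
y=\sum_xp(x)u_x,\qquad z=\sum_xp(x)u_{G(x)}.
\]
For $\ell\ge1$, the gadget $\cG(\ell,j)$ has a site $p_0$ on $\{x^+:x\in V^j\}$ and sites $p_1,\dots,p_L$ on $V^{j+1}$. For a claim $c$, put
\[
Y_c(p)=\sum_{x':\ c\text{ true for }\tg(x')}p(x')u_{x'},\qquad M_c(p)=\|Y_c(p)\|_1 .
\]
Partition $\F$ into $L$ sets $F_1,\dots,F_L$ of size $16\kappa$. For each $t\in[L]$ and each $c\in F_t\times\F$, place a copy of $\cG(\ell-1,j+1)$ between $p_{t-1}$ and $p_t$. Writing $y_c,z_c$ for its ports, add the equations
\begin{equation}\label{eq:link}
y_c=Y_c(p_{t-1}),\qquad z_c=Y_c(p_t),\qquad M_c(p_{t-1})=M_c(p_0),\qquad M_c(p_t)=M_c(p_0),
\end{equation}
omitting the third when $t=1$. The ports are
\[
y=\sum_{x'}p_0(x')u_{\pop(x')},\qquad z=\sum_{x'}p_L(x')u_{\pop(x')}.
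\]
\end{definition}

There is one copy per claim, so the number $N_\ell$ of sites satisfies $N_\ell=L+1+B^2N_{\ell-1}$. Since $L+2\le B^2$, we get $N_\ell+1\le2B^{2\ell}$.

\subsection{Completeness and Soundness}\label{sec:sound}

\begin{lemma}\label{lem:gad}
Let $x\in V^j$ and $x^*=G^{L^\ell}(x)$.
\begin{enumerate}
\item $\cG(\ell,j)$ has an exact solution with $y=u_x$ and $z=u_{x^*}$. The zero assignment is also an exact solution.
\item Every assignment to $\cG(\ell,j)$ satisfies $I_x(y)\ge(1-2\rho)I_{x^*}(z)-\res$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$, the point mass at $x$ proves the first part. If $e$ is the mass of $p$ outside $x$, then Eq.~\eqref{eq:code} gives $I_x(y)\ge(1-\rho)e$ and $I_{x^*}(z)\le e$, which proves the second.

Let $\ell\ge1$ and $x_t=G^{tL^{\ell-1}}(x^+)$. Every $x_t$ has tag $x$, and $\pop(x_L)=x^*$.

{\bf Part 1.} Let $p_t$ be the point mass at $x_t$. If $c\in F_t\times\F$ is true for $x$, give its copy the solution for $x_{t-1}$. Give all other copies the zero solution. All of Eq.~\eqref{eq:link} then holds.

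{\bf Part 2.} Put
\[
\lambda_t=p_t(x_t),\qquad e_t=|p_t|-\lambda_t,\qquad D_t=\lambda_0-\lambda_t .
\]
For $i\in\F$, let $c_i=(i,P_x(i))$ and $\beta_i=M_{c_i}(p_0)-\lambda_0\ge0$. This is the mass of $p_0$ on records whose tag differs from $x$ and has the true claim $c_i$. Each such tag shares at most $\kappa$ claims with $x$, so
\begin{equation}\label{eq:budget}
\sum_{i\in\F}\beta_i\le\kappa e_0 .
\end{equation}

Fix $i\in F_t$ and write $c=c_i$. Let $r_1,\dots,r_4$ be the $\ell_1$ residuals of the four equations in Eq.~\eqref{eq:link}, and let $r_5$ be the total residual inside the copy. Both $x_{t-1}$ and $x_t$ occur in the sums that define $Y_c$. Therefore
\begin{align*}
\beta_i+D_{t-1}+r_1+r_3
&\ge M_c(p_{t-1})-\lambda_{t-1}+r_1\\
&\ge I_{x_{t-1}}(y_c)\\
&\ge(1-2\rho)I_{x_t}(z_c)-r_5\\
&\ge(1-3\rho)\big(M_c(p_t)-\lambda_t\big)-r_2-r_5\\
&\ge(1-3\rho)(\beta_i+D_t)-r_2-r_4-r_5 ,
\end{align*}
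where the first and last steps use the third and fourth equations, the second and fourth steps use Eq.~\eqref{eq:code} with the first and second equations, and the third step is the induction hypothesis. Writing $r^{(i)}=r_1+\dots+r_5$, we obtain
\[
(1-3\rho)D_t\le D_{t-1}+3\rho\beta_i+r^{(i)} .
\]
Average over the $16\kappa$ elements $i\in F_t$ and iterate over $t$. We have $D_0=0$, the added terms are nonnegative, and $(1-3\rho)^{L}\ge1-3\rho L\ge1/2$. Hence
\[
D_L\le\frac{2}{16\kappa}\sum_{i\in\F}\big(3\rho\beta_i+r^{(i)}\big)\le\rho e_0+\frac{\res}2 ,
\]
where the second step uses Eq.~\eqref{eq:budget} and the fact that different $i$ involve different equations.

For every $i$ we have $|p|=\sum_bM_{(i,b)}(p)$. Averaging over $i\in F_L$ and using the fourth equation gives $|p_L|-|p_0|\le\res/2$. So
\[
e_L=e_0+D_L+|p_L|-|p_0|\le(1+\rho)e_0+\res .
\]
Finally, $\pop$ is injective on the domain of $p_0$, so $I_x(y)\ge(1-\rho)e_0$. Also $I_{x^*}(z)\le e_L$. The claim follows from $(1-2\rho)(1+\rho)\le1-\rho$.
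\end{proof}

\subsection{From Equations to an MDP}\label{sec:embed}

\begin{theorem}\label{thm:con}
Let $\eta\in(0,1/3)$ and let $(H,Q)$ be admissible. There is a family of constrained linear MDPs with horizon $H$, $S\le d\le(\log Q)^{C_\eta}$ and $A\le Q^{O(\log H)}$ for which the following holds. Every \maxip{} planner or two-shard planner of bandwidth $Q$ that finds a $\frac1{10d}$-optimal policy with probability $2/3$ on each member uses at least $H^{1/2-\eta}$ rounds.
\end{theorem}

\begin{proof}
{\bf Part 1: the objective.} Let $T=L^m$. Take $\cG(m,1)$ and append a site $p_f$ on $V$ with the equation $z=\sum_vp_f(v)u_v$. There are now at most $2B^{2m}\le H$ sites. Define
\[
R_1=\|y\|_1-I_{v_0}(y),\qquad R_2=p_f(\{v:v\text{ is odd}\}).
\]
If $v_T$ is odd, Lemma~\ref{lem:gad} gives an exact solution with $R_1+R_2=2$. Suppose $v_T$ is even. By Eq.~\eqref{eq:code}, $I_{v_T}(z)$ is at least $(1-\rho)R_2$ minus the residual of the new equation. Lemma~\ref{lem:gad} then gives $I_{v_0}(y)\ge(1-3\rho)R_2-\res$, where $\res$ includes the new equation. So every assignment satisfies
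\begin{equation}\label{eq:no}
R_1+R_2\le1+3\rho+\res .
\end{equation}

{\bf Part 2: registers.} Every scalar equation equates a linear form in one site to a linear form in a later site, and both forms take values in $[0,1]$. Associate with it the closed interval between these sites. A gadget of positive level adds at most $4B^4$ equations of its own, and a site lies in at most $m$ such gadgets. So at most $W=5mB^4$ intervals contain any site. Assign the equations to $W$ registers so that the intervals of each register are disjoint.

{\bf Part 3: the MDP.} A state is $(r,\sigma)\in[W]\times\{0,1\}$. Initially $r$ is uniform and $\sigma=0$. An action is $(x,\sigma')\in(\cX\cup\{\bot\})\times\{0,1\}$, and it leads to the state $(r,\sigma')$. The outcome consists of
\begin{itemize}
\item the values $r,\sigma,\sigma'$;
\item the length of $x$ (zero for $\bot$), the parity of its head, and whether its first two entries agree;
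\item four independent claims drawn from $u_x$, $u_{G(x)}$, $u_{\tg(x)}$ and $u_{\pop(x)}$.
\end{itemize}
Undefined entries take a fixed value. Thus $d=16W(m+2)B^8\le B^{14}$.

Step $h$ represents site $h$, and any remaining steps are idle. Given a policy, we assign to site $h$ the law of $x$ at step $h$, restricted to the domain of that site. The outcome shows whether $x$ is in this domain. So each linear form above is the expectation of a known function of the outcome with values in $[0,B]$. For instance, coordinate $c'$ of $Y_c$ is $B$ times the probability that $x$ is in the domain, the third claim is $c$, and the first claim is $c'$. Likewise $R_1$ and $R_2$ are expectations of indicators, which we use as the rewards at the first and last site.

At step $h$, the \emph{old content} of register $r$ is $W\Pr[r,\sigma=1]$ and its \emph{new content} is $W\Pr[r,\sigma'=1]$. The new content at one step is the old content at the next. For an equation held in register $r$, we impose three kinds of equality:
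\begin{itemize}
\item at its first site, the new content equals the form at that site;
\item strictly inside its interval, the new content equals the old content;
\item at its last site, the old content equals the form at that site.
\end{itemize}
Divide each equality by $W$ and write it as two inequalities. This gives at most $2W\le d$ constraints per step, with costs in $[-1,1]$.

By the triangle inequality, every policy induces an assignment with $\res\le W\viol(\pi)$ and $R_1+R_2=\val(\pi)$. Conversely, every exact solution is induced by a policy with zero violation. That policy draws $x$ from the measure at the current site, using $\bot$ for the missing mass. It sets $\sigma'=1$ with probability equal to the value that register $r$ should hold. In particular, the zero solution shows that the MDP is feasible.

{\bf Part 4: the reduction.} A $\frac1{10d}$-optimal policy has value at least $1.9$ if $v_T$ is odd. If $v_T$ is even, Eq.~\eqref{eq:no} bounds its value by $1+3/16+1/10<1.5$. Only the second claim of the outcome depends on $g$, and neither the transitions nor the rewards use it. So the value of a policy can be computed without knowing $g$. Give each action to the party who knows $g$ at the head of its record, and give the actions with $\bot$ to Alice. Lemma~\ref{lem:sim} and Eq.~\eqref{eq:T} finish the proof.
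\end{proof}

\section{Lower Bounds for Unconstrained MDPs}\label{sec:unc}

\begin{itemize}
\item Section~\ref{sec:stack} composes noisy checks without accumulating error and with few states.
\item Section~\ref{sec:round} applies this to pointer chasing.
\item Section~\ref{sec:explicit} applies it to circuits of small width.
\end{itemize}

\subsection{Composing Checks}\label{sec:stack}

In this subsection $\cC$ is any finite set of claims, $\cT_0,\cT_1,\ldots\subseteq\cC$ are arbitrary sets, and $\rho\le1/16$.

\begin{definition}[Check]
A \emph{check with error $\rho$} at time $t\ge1$ is a piece of an MDP with $D$ steps and at most $Z$ auxiliary states. It starts from a pair of claims, and it ends with a pair of claims or in an absorbing rejecting state.
\begin{itemize}
\item If the input is in $\cT_t^2$, some strategy always produces an output in $\cT_{t-1}^2$.
\item Otherwise, under every strategy, each output claim lies in $\cT_{t-1}$ with probability at most $\rho$, and both do with probability at most $\rho^2$.
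\end{itemize}
\end{definition}

\begin{lemma}\label{lem:stack}
Suppose there is a check for every $t\ge1$, and let $1\le L\le1/(16\rho)$ be an integer. Put $T_0=1$ and $T_\ell=L(T_{\ell-1}+1)+1$. For every $t\ge T_\ell$, there is a piece of an MDP that maps one claim to one claim, or rejects, with these properties.
\begin{enumerate}
\item If the input is in $\cT_t$, some strategy always produces an output in $\cT_{t-T_\ell}$.
\item Otherwise the output is in $\cT_{t-T_\ell}$ with probability at most $2\rho$ under every strategy.
\item It has at most $D(10L|\cC|)^\ell$ steps and $(\ell+1)(2|\cC|^2+Z)+1$ states. Every step is either a step of a check or a deterministic move that depends only on the step number and the state.
\end{enumerate}
\end{lemma}

\begin{proof}
The procedure $\Pi_0(c)$ runs a check on $(c,c)$ and returns the first claim. For $\ell\ge1$, the procedure $\Pi_\ell(c)$ is as follows.
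\begin{enumerate}
\item[(i)] Set $(c_1,c_2)=(c,c)$.
\item[(ii)] Repeat $L$ times: run a check on $(c_1,c_2)$, then set $c_1\leftarrow\Pi_{\ell-1}(c_1)$ and $c_2\leftarrow\Pi_{\ell-1}(c_2)$.
\item[(iii)] Run a check on $(c_1,c_2)$ and return $c_1$.
\end{enumerate}
A check lowers the time index by one. The two recursive calls start from the same index and together lower it by $T_{\ell-1}$. The first property follows by induction.

{\bf Soundness.} The case $\ell=0$ is immediate. For $\ell\ge1$, call a pair \emph{good} if both claims lie in the set for the current index. Consider a repetition that starts from a pair that is not good. Let $X_1,X_2$ indicate whether the two claims are in the current set after the check. By induction, a call repairs a false claim with probability at most $2\rho$, conditioned on any history. So the repetition ends with a good pair with probability at most
\[
\E[(X_1+2\rho)(X_2+2\rho)]\le\rho^2+4\rho^2+4\rho^2=9\rho^2 .
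\]
If the pair is still not good at step (iii), the output is in $\cT_{t-T_\ell}$ with probability at most $\rho$. The total is at most $9L\rho^2+\rho\le2\rho$.

{\bf Layout.} Each level $j\le\ell$ has states $(j,b,c_1,c_2)$, with a flag $b\in\{0,1\}$, and its own auxiliary states for checks. The block of steps for $\Pi_j$ is entered in the state $(j,0,c,c)$ and left in a state $(j,0,c_1,c_2)$, unless it rejects. It leaves all states of higher levels unchanged. A check at level $j$ acts only on the states $(j,0,\cdot,\cdot)$ and on its auxiliary states.

To implement a recursive call from level $j$, lay out the following for each $e\in\cC$ in turn:
\begin{itemize}
\item a step that moves $(j,0,c_1,e)$ to $(j-1,0,c_1,c_1)$, for every $c_1$;
\item a copy of the block for $\Pi_{j-1}$;
\item a step that moves $(j-1,0,c_1',c_2')$ to $(j,1,e,c_1')$, for every $c_1',c_2'$.
\end{itemize}
All other states stay where they are. One more step resets the flag at level $j$. An agent in the state $(j,0,c_1,c_2)$ enters exactly one copy, the one with $e=c_2$, and ends with the pair $(c_2,\Pi_{j-1}(c_1))$. Doing this twice performs both recursive calls. The number of steps satisfies $N_0=D$ and
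\[
N_j=(L+1)D+2L\big(|\cC|(N_{j-1}+2)+1\big)\le10L|\cC|N_{j-1}. \qedhere
\]
\end{proof}

\subsection{Round Complexity}\label{sec:round}

\begin{theorem}\label{thm:unc}
Let $\eta\in(0,1/3)$ and let $(H,Q)$ be admissible. There is a family of unconstrained linear MDPs with horizon $H$, $S\le d\le(\log Q)^{C_\eta}$, $A=2Q^5$ and total reward at most $1$ for which the following holds. Every \maxip{} planner or two-shard planner of bandwidth $Q$ that finds a $1/4$-optimal policy with probability $2/3$ on each member uses at least $H^{1/3-\eta}$ rounds.
\end{theorem}

\begin{proof}
Use the parameters and claims of Section~\ref{sec:pre} with $\alpha=3$. Let $\cT_t$ be the set of true claims of $v_t$. The action set is $V$.

A check is a single step and is the same for all $t$. The agent plays some $v\in V$. If both of its claims are true for $g(v)$, it receives two independent claims from $u_v$. Otherwise it is rejected. If the input is in $\cT_t^2$, then playing $v_{t-1}$ succeeds. If it is not, then $v_{t-1}$ is rejected, and any other action yields independent claims that each lie in $\cT_{t-1}$ with probability at most $\rho$. So this is a check with $D=1$ and $Z=0$.

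Apply Lemma~\ref{lem:stack} with $\ell=m$ and $t=T=T_m\ge L^m$. Add a start state, in which playing $v$ gives the input claim $(0,P_v(0))$. Add a last step that pays $1$ if the output claim is true for $v_0$. There are at most $(10LB^2)^m+2\le2B^{3m}\le H$ steps, and we pad with idle ones. In particular $T\le H$. The outcome of $(s,v)$ consists of $s$, the parity of $v$, and the result of checking the claims in $s$ with $v$, taken to be rejection if $s$ holds no claims. Thus $S=2(m+1)B^4+2$ and $d=2S(B^4+1)\le B^{14}$.

If the first action has the parity of $v_T$, the agent can earn $1$. Otherwise it earns at most $2\rho\le1/8$ in expectation. Hence a $1/4$-optimal policy chooses the correct parity with probability more than $1/2$. Give the action $v$ to the party who knows $g(v)$. Lemma~\ref{lem:sim} and Eq.~\eqref{eq:T} finish the proof.
\end{proof}

\subsection{Explicit MDPs}\label{sec:explicit}

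Let $\mathsf{Plan}_k$ be the following promise problem. The input, of length $N$, lists the transition probabilities and rewards of a finite-horizon MDP for every step. The MDP has at most $\log^kN$ states and total reward in $[0,1]$. Decide whether the optimal value is $1$ or at most $1/4$.

\begin{theorem}\label{thm:sc}
Every $\mathsf{Plan}_k$ is in $\mathsf{SC}$. Every language in $\mathsf{SC}$ reduces in logarithmic space to $\mathsf{Plan}_k$ for some $k$. Hence all $\mathsf{Plan}_k$ are in $\mathsf{NC}$ if and only if $\mathsf{SC}\subseteq\mathsf{NC}$.
\end{theorem}

\begin{proof}
Value iteration with $O(\log N)$ bits of precision stores two value vectors and has total error $o(1)$. This proves the first statement.

For the second, fix a language in $\mathsf{SC}$ and an input of large length $n$. In logarithmic space we can build a layered circuit of fan-in two, depth $\poly(n)$ and width $\log^{O(1)}n$, with the input hard-wired, that computes the answer~\cite{p79}. Include a wire with constant value $1$ in every layer. The values $x_t$ in layer $t$ then satisfy
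\[
x_t(j)=\sum_{u,v}A_t(j,u,v)\,x_{t-1}(u)\,x_{t-1}(v)
\]
over $\F_2$, for known coefficients $A_t$. Layer $0$ is known.

Let $\F$ be a field of characteristic two and size $B=\Theta(\log n)$. Let $\mathbb K\subset\F$ have size $J=\lceil\log^{1/3}n\rceil$. Index the wires by $\mathbb K^r$ for a constant $r\ge2$, adding zero wires as needed. Extend $x_t$ and $A_t$ to polynomials $\tilde x_t$ and $\tilde A_t$ of degree less than $J$ in each variable. The displayed identity extends to all $j\in\F^r$. A claim is now a pair $(z,b)\in\F^r\times\F$, and it lies in $\cT_t$ if $\tilde x_t(z)=b$. An action is a univariate polynomial of degree less than $rJ$, so there are $B^{rJ}\le n$ actions.

The following standard protocol~\cite{gkr15} reduces two claims $(z_1,b_1),(z_2,b_2)$ at time $t$ to one claim at time $t-1$.
\begin{enumerate}
\item Draw $\gamma\in\F$ uniformly, and let $a(u,v)=\tilde A_t(z_1,u,v)+\gamma\tilde A_t(z_2,u,v)$.
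\item Run the sum-check protocol~\cite{lfkn92} on the assertion
\[
b_1+\gamma b_2=\sum_{u,v\in\mathbb K^r}a(u,v)\,\tilde x_{t-1}(u)\,\tilde x_{t-1}(v).
\]
In each of $2r$ steps the agent plays a polynomial, and its sum over $\mathbb K$ must equal the current value. The next variable is then set uniformly at random, and the current value becomes the value of the polynomial there. This ends with $u,v\in\F^r$ and a value $b$.
\item The agent plays a polynomial $q$, which must satisfy $b=a(u,v)q(0)q(1)$. Draw $\lambda\in\F$ uniformly and output the claim $(u+\lambda(v-u),q(\lambda))$.
\end{enumerate}
A failed test leads to rejection. On true inputs the agent can play the true polynomials, and then the output is true. A false assertion can become true only if a nonzero polynomial of degree less than $rJ$ vanishes at a fresh random point. There are $2r+2$ such points, so the error is at most $\rho=(2r+2)rJ/B=O(\log^{-2/3}n)$.

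Run this protocol twice in succession on the same input pair. The error bound for the second run holds conditioned on the first, so the two outputs form a check with error $\rho$. It has $D=O(r)$ steps and stores $O(r)$ field elements, so $Z=B^{O(r)}$.

Apply Lemma~\ref{lem:stack} with $L=\lfloor1/(16\rho)\rfloor\ge\log^{1/2}n$. Choose $\ell=O(\log n/\log\log n)$ so that $T_\ell$ is at least the depth, and pad the circuit with identity layers. Start from the claim that the output wire is $1$, and pay $1$ if the final claim is true for layer $0$. The value is $1$ on accepted inputs and at most $2\rho\le1/4$ on rejected inputs. There are $\log^{O(1)}n$ states and $(\log n)^{O(r\ell)}=\poly(n)$ steps. Idle steps ensure $N\ge n$.

A step is named by $O(\ell)$ counters of $O(\log\log n)$ bits, which determine its type and its time index. Its transitions need only arithmetic in $\F$ and sums over the wires of the circuit. So the reduction runs in logarithmic space.
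\end{proof}

\section{Upper Bound}\label{sec:up}

We include a proof so that the upper and lower bounds are in the same model. Arithmetic is over the reals.
\begin{itemize}
\item Section~\ref{sec:chain} minimizes a chain of convex functions in few rounds.
\item Section~\ref{sec:plan} writes planning as such a chain.
\end{itemize}

\subsection{Chains of Convex Functions}\label{sec:chain}

For a convex body $K\subset\R^N$ and $\xi\in\R^N$, let $m(\xi)$ and $\Sigma(\xi)$ be the mean and covariance of the density proportional to $e^{\langle\xi,x\rangle}$ on $K$. Write $\|x\|_M=\sqrt{x^\top Mx}$.

\begin{fact}[\cite{be15,c21}, with the standard consequences in~\cite{nn94}]\label{fact:be}
The function $\xi\mapsto\ln\int_Ke^{\langle\xi,x\rangle}dx$ is self-concordant, and its conjugate is an $N$-self-concordant barrier for $K$. In particular, with $m=m(\xi)$ and $\Sigma=\Sigma(\xi)$:
\begin{enumerate}
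\item $\|\xi\|_\Sigma^2\le N$, and $\langle\xi,x-m\rangle\le N$ for all $x\in K$.
\item If $\|x-m\|_{\Sigma^{-1}}<1$, then $x\in K$.
\item If $\|\Delta\|_\Sigma=r<1$, then $\Sigma(\xi+\Delta)\succeq(1-r)^2\Sigma$ and $\|m(\xi+\Delta)-m-\Sigma\Delta\|_{\Sigma^{-1}}\le r^2/(1-r)$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{kv06,lv06}]\label{fact:lv}
Suppose $K$ has a membership oracle, contains a known unit ball, and has diameter at most $R$. The density above can be sampled to total variation distance $\delta$ with $\poly(N,\log(R(2+\|\xi\|_2)/\delta))$ queries and operations.
\end{fact}

\begin{lemma}\label{lem:chain}
Let $f_1,\dots,f_H:[-1,1]^{2k}\to[-1,1]$ be convex, with oracles for values and subgradients, and let $F^*=\min_z\sum_hf_h(z_h,z_{h+1})$, where each $z_h\in[-1,1]^k$. For $\epsilon\in(0,1)$, an algorithm with $\sqrt H\cdot\poly(k,\log(H/\epsilon))$ rounds and $\poly(H,k,\log(1/\epsilon))$ queries and operations achieves the following with probability $0.9$. All convex $\hat f_h:[-1,1]^{2k}\to[-1,1]$ that are consistent with the answers satisfy $\min_z\sum_h\hat f_h(z_h,z_{h+1})\ge F^*-\epsilon$.
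\end{lemma}

\begin{proof}
Let $N=H(2k+1)$, and let $U$ be a large constant times $\sqrt N$. Define
\[
K_h=\{(u_h,v_h,t_h):u_h,v_h\in[-1,1]^k,\ f_h(u_h,v_h)\le t_h\le U\},\qquad K=\prod_hK_h .
\]
Let $\cL$ be the subspace where $v_h=u_{h+1}$ for all $h<H$, and let $\langle c,x\rangle=\sum_ht_h$. We maintain $\xi=-\tau c+y$ with $\tau>0$ and $y\in\cL^\perp$, subject to the invariant
\[
\lambda(\xi):=\min_{x\in\cL}\|x-m(\xi)\|_{\Sigma(\xi)^{-1}}\le0.05 .
\]
Vectors in $\cL^\perp$ vanish on the $t$-coordinates.

{\bf What the invariant gives.} The closest point $\bar x\in\cL$ lies in $K$, so $\langle\xi,\bar x\rangle\le-\tau F^*$. By Fact~\ref{fact:be}, every $x\in K$ satisfies $\langle\xi,x\rangle\le\langle\xi,\bar x\rangle+2N$. Writing $\ell_h(u,v)=\langle y_h,(u,v)\rangle/\tau$, we get
\begin{equation}\label{eq:dual}
\sum_h\min\,(f_h-\ell_h)\ge F^*-2N/\tau .
\end{equation}
The left side is at most $H-\|y\|_1/\tau$, so $\|y\|_1\le2H\tau+2N$.

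{\bf Initialization.} Take $\tau=1/U$ and $y=0$. The density of $(u_h,v_h)$ is proportional to $e^{-f_h/U}-e^{-1}$, which is within a factor $1\pm O(1/U)$ of uniform. So these coordinates have means $O(1/U)$ and covariance at least $I/4$. Since $\lambda(\xi)=\sup_{y'\in\cL^\perp\setminus\{0\}}\langle m,y'\rangle/\|y'\|_\Sigma$, we get $\lambda(\xi)=O(\sqrt N/U)\le0.05$.

{\bf Iteration.} Compute estimates with $\|\hat m-m\|_{\Sigma^{-1}}\le10^{-3}$ and $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le10^{-3}$. Let $\gamma=0.01/\sqrt N$. Find $y'\in\cL^\perp$ such that $\Delta=\gamma\xi+y'$ satisfies $\hat m+\hat\Sigma\Delta\in\cL$, and replace $\xi$ by $\xi+\Delta$. This multiplies $\tau$ by $1+\gamma$.

The vector $\hat m-\bar x+\hat\Sigma\Delta$ lies in $\cL$ and is orthogonal to $y'$. Hence $\|y'\|_{\hat\Sigma}\le\|\hat m-\bar x\|_{\hat\Sigma^{-1}}+\gamma\|\xi\|_{\hat\Sigma}$, and so $\|\Delta\|_\Sigma\le1.01(0.051+0.02)\le0.1$. Comparing $m(\xi+\Delta)$ with $\hat m+\hat\Sigma\Delta$ through Fact~\ref{fact:be} gives
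\[
\lambda(\xi+\Delta)\le\frac{10^{-3}+10^{-4}+0.01/0.9}{0.9}\le0.05 .
\]
After $O(\sqrt N\log(N/\epsilon))$ iterations we have $\tau\ge4N/\epsilon$, and we stop.

The density is a product over the bodies $K_h$. Each contains the unit ball around $(0,0,2)$, and membership costs one evaluation of $f_h$. Log-concave distributions have bounded fourth moments in their covariance norm. So by Chebyshev's inequality, $\poly(N,\log(1/\epsilon))$ samples make all estimates accurate with total probability $0.95$. We draw the samples of one iteration in parallel by Fact~\ref{fact:lv}, with total variation error at most $0.05$ over the whole run. Each iteration takes $\poly(k,\log(H/\epsilon))$ rounds.

{\bf Certificate.} For all $h$ in parallel, run the deterministic ellipsoid method~\cite{ny83} on $f_h-\ell_h$ to accuracy $\epsilon/(2H)$. Use enough steps for every convex function with values bounded by $1+\|y_h\|_1/\tau$; this is $\poly(k,\log(H/\epsilon))$ steps. The run is also a valid run on $\hat f_h-\ell_h$, and its best query point has the same value for both functions. Hence $\min(\hat f_h-\ell_h)\ge\min(f_h-\ell_h)-\epsilon/(2H)$. Since $\sum_h\ell_h$ vanishes on $\cL$, Eq.~\eqref{eq:dual} proves the lemma.
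\end{proof}

\subsection{Planning}\label{sec:plan}

\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1)$, there is a \maxip{} planner that finds an $\epsilon$-optimal policy in any constrained linear MDP with probability $0.9$. It uses $\sqrt H\cdot\poly(d,\log(H/\epsilon))$ rounds and $\poly(S,H,d,\log(1/\epsilon))$ queries and arithmetic operations.
\end{theorem}

\begin{proof}
Let $\Lambda=2H/\epsilon$ and $V_w(s)=\max_a\langle\phi(s,a),w\rangle$. Use variables $z_h=(w_h,\lambda_h)$ with $\|w_h\|_\infty\le4H\Lambda d^2$ and $\lambda_h\in[0,\Lambda]^d$. Define
\[
f_h(z_h,z_{h+1})=\langle\lambda_h,b_h\rangle+\max_{s,a}\Big\langle\phi(s,a),\ \theta_h-C_h^\top\lambda_h+\sum_{s'}\mu_h(s')V_{w_{h+1}}(s')-w_h\Big\rangle .
\]
We omit the sum over $s'$ when $h=H$, and we add $\E_{s\sim\nu}V_{w_1}(s)$ when $h=1$. These functions are convex because $\langle\phi(s,a),\mu_h(s')\rangle\ge0$.

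For any policy $\pi$, bound each maximum from below by its average under $\pi$, and use $\langle x^\pi_h,w_h\rangle\le\E_\pi V_{w_h}(s_h)$. The terms with $V$ telescope, and
\[
\sum_hf_h\ge\val(\pi)-\sum_h\langle\lambda_h,C_hx^\pi_h-b_h\rangle .
\]
For fixed $\lambda$, equality holds if the $w_h$ are chosen backwards to make the vector inside the maximum vanish and $\pi$ is greedy. These $w_h$ obey the stated bound, since each modified reward is at most $1+\Lambda d^{3/2}$ in absolute value. The vectors $(x_h^\pi)_h$ form a polytope, so the minimax theorem gives
\begin{equation}\label{eq:mm}
\min_z\sum_hf_h=\max_\pi\big(\val(\pi)-\Lambda\viol(\pi)\big)\ge\OPT .
\end{equation}

Two rounds of $S$ queries evaluate $f_h$, with $S$ more queries when $h=1$. Freezing the returned actions gives an affine minorant that is tight at the query point, and hence a subgradient. The variables and the functions are bounded by $\poly(d,H/\epsilon)$. After rescaling, apply Lemma~\ref{lem:chain} with error $\epsilon/2$ in the original units.

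Now restrict each state to the actions that the oracle has returned for it. The functions $\hat f_h$ of this restricted MDP obey the same bounds and are consistent with all answers. The equality in Eq.~\eqref{eq:mm} also holds for it. So it has a policy with $\val-\Lambda\viol\ge\OPT-\epsilon/2$. The restricted MDP is explicit and of polynomial size, and linear programming finds a policy with $\val-\Lambda\viol\ge\OPT-\epsilon$. This policy has $\val\ge\OPT-\epsilon$ and $\viol\le(H+\epsilon)/\Lambda\le\epsilon$.
\end{proof}

The instances of Theorem~\ref{thm:con} with $Q=\poly(H)$ have $S,d,1/\epsilon\le\mathrm{polylog}(H)$. On them, Theorem~\ref{thm:upper} uses $\sqrt H\cdot\mathrm{polylog}(H)$ rounds and a bandwidth bounded by a fixed polynomial in $H$. So the exponent $1/2$ in Theorem~\ref{thm:con} cannot be improved.

\end{document}
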